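# Reusing Sample Paths in Online Sampling Optimization: Lower Bounds and a Tight Sampling Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online sampling optimization (OSO) allocates resources over $T$ periods by repeatedly solving an offline problem on the current item and a simulated future. Baxi et al. (2025) prove that it is near-optimal under i.i.d. arrivals and large capacities when the future is redrawn in every period, which takes order $T^2$ draws. This paper shows that the guarantee does not survive reuse of the draws, whichever optimal solutions the solver returns. With one frozen path, OSO can lose nearly a quarter of the optimum in a multi-dimensional knapsack problem with polynomially large capacities. When items have polynomially many options, it can lose all but an arbitrarily small fraction, with a single resource of linear capacity. If exponentially many options are allowed, every sampling schedule that is fixed in advance and uses $N$ draws has worst-case regret $\Omega(T^{3/2}/\sqrt N)$. A block schedule with symmetric tie-breaking attains this rate for $T\le N\le T^2$, provided that the number of resources is fixed, rewards are bounded, and nonzero consumptions are bounded away from zero.

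## 1. Introduction

Many allocation systems plan against a simulated future. When a request arrives, the system appends a sample of the remaining demand, solves the resulting offline problem, and carries out the decision for the real request only. Baxi et al. (2025) call this method online sampling optimization (OSO) and deploy it to place racks in data centers. They prove that it earns a $1-\varepsilon$ fraction of the hindsight optimum once capacities exceed roughly $\log(dT)/\varepsilon^2$, with $d$ resources and $T$ periods.

That theorem uses one sample path *per period*, or about $T^2/2$ draws in total. The natural improvement is to draw one path and keep it. This allows warm starts, and it is the obvious implementation when the path is a historical trace. Baxi et al. themselves adopt this frozen variant for bin packing and treat the change as a technical convenience.

This paper determines how far the sampling requirement can be reduced in resource allocation. The obstacle is that past decisions depend on the path, so the remaining capacities carry information about it. The offline problem can then tell the real item from the simulated ones and treat it differently. This happens although the distribution is known and stationary and no adversary is present.

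We make the following contributions.

- *A constant loss in the knapsack problem.* With accept/reject decisions and capacities polynomial in $T$, frozen OSO can earn at most $3/4+\varepsilon$ of the optimum. Re-sampled OSO is asymptotically optimal on the same instances.
- *A nearly total loss with one resource.* With polynomially many options per item, one resource of linear capacity and numbers of $O(\log T)$ bits, frozen OSO can earn at most an $\varepsilon$ fraction. With $O(1/\varepsilon)$ resources, this also holds when OSO solves linear relaxations.
- *A tight trade-off between draws and regret.* Among schedules fixed in advance with at most $N\in[T,T^2]$ draws, the best worst-case regret is $\Theta(T^{3/2}/\sqrt N)$. The lower bound uses exponentially many options per item. The upper bound assumes a fixed number of resources, bounded rewards, nonzero consumptions bounded away from zero, and symmetric tie-breaking. In this class, regret $O(\sqrt T)$ requires a constant fraction of the draws that the original algorithm makes.

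All lower bounds hold for every rule that selects an optimal solution, so better tie-breaking does not remove them.

## 2. Literature Review

**Re-solving with fresh samples.** The closest work is Baxi et al. (2025). Their proof rests on the exchangeability of the current item and the simulated ones. The same symmetry underlies the random-order algorithm of Kesselheim et al. (2014) and the matching policy of Chen et al. (2023). Bumpensanti and Wang (2020) show that frequent fluid re-solving can have regret $\Omega(\sqrt T)$ at degenerate capacities. We also use degenerate capacities, and combine them with a loss of exchangeability.

**Re-solving against one trace.** Several positive results concern a single reused path. They cover bin packing (Rhee and Talagrand 1993, Baxi et al. 2025), problems with a fixed number of types (Banerjee and Freund 2024), and generalized-mean welfare (Yang et al. 2026). Xu et al. (2026) obtain $O(\log^2T)$ regret for a price-based rule under density and non-degeneracy assumptions. The negative results that we know rely on time-varying or misspecified distributions (Balseiro et al. 2023, Ghuge et al. 2025). Ours hold for i.i.d. arrivals and exact samples.

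One trace does contain enough information. Ghuge et al. (2025) and Faw et al. (2026) obtain ratio $1-\varepsilon$ from it under large capacities. In the latter work, tentative decisions do not depend on the online history. Our results give a reason for this design.

**Adaptive data reuse.** An analyst can overfit a sample by querying it adaptively (Hardt and Ullman 2014, Dwork et al. 2015). Haghtalab et al. (2022) note that their learner needs fresh simulated data against an adaptive adversary. We take the general idea from this literature. In our setting, the algorithm's own capacity updates play the role of the analyst.

## 3. Online Resource Allocation with Reused Samples

### 3.1. Problem Statement and Notation

There are $d$ resources with capacity vector $b$. An *item* is a finite menu of options, which correspond to the supply nodes of Baxi et al. Each option has a reward $r\in[0,1]$ and a consumption vector $A\in[0,1]^d$. Items $\xi_1,\dots,\xi_T$ arrive i.i.d. from a finitely supported distribution $\mathcal D$, which may depend on $T$. Each is irrevocably rejected or given one option, subject to the capacities. With one option per item, this is the multi-dimensional knapsack problem.

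The *capacity ratio* $B$ is the minimum, over resources, of the capacity divided by the largest consumption. Let $\mathrm{OPT}$ be the integer hindsight optimum and $\mathrm{ALG}$ the reward of the algorithm. The *ratio* is $\mathbb E[\mathrm{ALG}]/\mathbb E[\mathrm{OPT}]$ and the *regret* is $\mathbb E[\mathrm{OPT}-\mathrm{ALG}]$.

### 3.2. OSO with a Sampling Schedule

Let $\zeta_1,\zeta_2,\dots$ be i.i.d. draws from $\mathcal D$, independent of the arrivals. A *schedule* is a sequence of index sets $I_1,\dots,I_T$, fixed in advance, with $|I_t|=T-t$. It uses $N=|\bigcup_tI_t|$ draws.

> **Algorithm 1.** For $t=1,\dots,T$:
>
> **Observe** $\xi_t$. The *look-ahead* consists of $\xi_t$ and the draws $\zeta_i$, $i\in I_t$.
>
> **Optimize.** Find an optimal integer assignment of the look-ahead within the remaining capacities. This is the *plan*.
>
> **Implement** the plan's decision for $\xi_t$.

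*Re-sampled OSO* uses disjoint sets. *Frozen OSO* uses $I_t=\{t+1,\dots,T\}$. An item is *new* in period $t$ if it belongs to that look-ahead and to no earlier one. If $k_t$ counts the new items, then $1\le k_t\le T-t+1$ and $\sum_tk_t=N+T$.

A *solver* is any rule for selecting an optimal plan without seeing future arrivals. It is *symmetric* if it receives only the remaining capacities and the look-ahead in uniformly random order. This is a randomized form of the equivariance assumed by Baxi et al. The *linear variant* solves the linear relaxation instead, and may treat a fractional decision in any feasible way.

Theorem 1 of Baxi et al. states that, for $\varepsilon\le0.001$, re-sampled OSO with an equivariant solver has ratio at least $1-\varepsilon$ whenever

$$B\ge1024\,\varepsilon^{-2}\log(2dT/\varepsilon)\log^3(1/\varepsilon).\tag{1}$$

## 4. Theoretical Results

### 4.1. A Frozen Path

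Our first result concerns the most basic special case.

**Theorem 1.** *For every $\varepsilon>0$ and all large $T$, there is a multi-dimensional knapsack instance with at most $T$ resources, at most $T$ item types and $B=\Omega(T^{1/17})$, on which frozen OSO with any solver has ratio at most $3/4+\varepsilon$.*

The proof (in EC.1) lets each draw on the path build up an advantage. Small filler items compete with the draw, and they are rejected while the plan reserves room for it. An arriving item has no such history, so it is the first to be dropped when its class is in excess. At any time one of two complementary classes is in this position, and half of the valuable arrivals are lost.

With several options per item, almost everything can be lost.

**Theorem 2.** *For every $\varepsilon>0$ and all large $T$, there is an instance with one resource, $B=\Omega(T)$ and $\mathbb E[\mathrm{OPT}]=\Omega(T)$, on which frozen OSO with any solver has ratio at most $\varepsilon$. It has polynomially many types and options, and its data have $O(\log T)$ bits. The same statement holds for the linear variant with $O(1/\varepsilon)$ resources. The other implicit constants, and the degree of the polynomial, depend on $\varepsilon$.*

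The proof (in EC.2 and EC.3) embeds an exact-fill problem in small perturbations of the consumptions. Early in the horizon, the remaining capacity comes to match the needs of the path exactly. The cheapest way to fill it is then for the arriving item to take the place of the draw that it replaces. This restores the match for the next period. From then on, whether an item is served is independent of its value.

For every fixed $\varepsilon$, both families satisfy (1) when $T$ is large. The ratio of re-sampled OSO on them therefore tends to 1.

### 4.2. General Schedules

One might hope to refresh the path only occasionally, or only in part. The next result limits all such schedules.

**Theorem 3.** *There are constants $c,C>0$ such that the following holds for all large $T$.*

*(a) There is an instance with one resource, $B\ge T/5$ and all nonzero consumptions at least $1/16$, on which every schedule with $N$ draws and every solver have regret at least $c\,T^{3/2}/\sqrt N$.*

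*(b) For every integer $1\le\beta\le T$, there is an instance with one resource and $B\ge\beta/2$, on which every schedule with $N$ draws and every solver have ratio at most*

$$\frac{(1+\sqrt{\ln\beta})\sqrt{N+2\beta T}+C}{T}.$$

*Both statements hold for the linear variant with two resources. The number of options in these instances is exponential in a polynomial of $T$.*

In the proof (in EC.4), the remaining capacity stores a coefficient for every item seen so far. The new items are those whose coefficient is smallest, so the plan can single them out.

The rate in part (a) is attained. For a block length $q$, the *block schedule* draws one frozen path and divides the horizon into blocks of $q$ periods, the last possibly shorter. In each period, it redraws the rest of the current block and uses the frozen path beyond it. It needs at most $qT$ draws.

**Theorem 4.** *Suppose that every nonzero consumption is at least $a>0$. For any capacities and any $1\le q\le T$, the block schedule with a symmetric solver has regret at most $C_{d,a}\,T/\sqrt q$, where $C_{d,a}$ depends only on $d$ and $a$.*

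The proof (in EC.5) telescopes over blocks, as Baxi et al. do over batches in bin packing. Inside a block, it tracks a regularized dual bound. Taking $q=\lfloor N/T\rfloor$ and using Theorem 3(a) gives the trade-off.

**Corollary 1.** *Fix $d\ge1$ and $0<a\le1/16$, and consider instances with $d$ resources whose nonzero consumptions are at least $a$. For $T\le N\le T^2$, the smallest worst-case regret over solvers and schedules with at most $N$ draws is $\Theta(T^{3/2}/\sqrt N)$.*

### 4.3. Discussion

The sampling effort in the theorem of Baxi et al. is close to necessary. On the instance of Theorem 3(a), condition (1) gives regret $\sqrt T\,\mathrm{polylog}\,T$. Any schedule that retains this guarantee needs $T^2/\mathrm{polylog}\,T$ draws. Their asymptotic optimality result also covers capacities of order $\log^2T$. In that regime, Theorem 3(b) shows that a ratio bounded away from zero already needs $\Omega(T^2/\log\log T)$ draws.

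These are worst-case statements about OSO, and the instances rely on designed near-ties. They do not limit other online algorithms. They also do not contradict the bin packing theorem of Baxi et al., or indicate that their deployed system performs poorly.

## 5. Conclusion

Redrawing the future is essential to the worst-case guarantee of OSO. A frozen path can lose a constant fraction in the knapsack problem and almost everything in the general problem. Under the assumptions of Corollary 1, the best regret falls only as the inverse square root of the number of draws.

Several questions remain open. We do not know whether $3/4$ is the worst ratio in large-capacity knapsack problems, or whether the linear variant also fails there. The trade-off for intermediate $N$ may also improve when menus have polynomial size.

## References

Balseiro S, Kumar R, Mirrokni V, Sivan B, Wang D (2023) Robust budget pacing with a single sample. *ICML*.

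Banerjee S, Freund D (2024) Good prophets know when the end is near. *Management Science*.

Baxi S, Cummings K, Jacquillat A, Lo S, McDonald R, Mellou K, Menache I, Molinaro M (2025) Online rack placement in large-scale data centers: Online sampling optimization and deployment. arXiv:2501.12725.

Bumpensanti P, Wang H (2020) A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* 66(7).

Chen Y, Kanoria Y, Kumar A, Zhang W (2023) Feature based dynamic matching. SSRN 4451799.

Dwork C, Feldman V, Hardt M, Pitassi T, Reingold O, Roth A (2015) Preserving statistical validity in adaptive data analysis. *STOC*.

Faw M, Singla S, Wang Y (2026) Online allocation using few samples. arXiv:2609.17343.

Ghuge R, Singla S, Wang Y (2025) Single-sample and robust online resource allocation. *STOC*.

Haghtalab N, Han Y, Shetty A, Yang K (2022) Oracle-efficient online learning for beyond worst-case adversaries. arXiv:2202.08549.

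Hardt M, Ullman J (2014) Preventing false discovery in interactive data analysis is hard. *FOCS*.

Kesselheim T, Radke K, Tönnis A, Vöcking B (2014) Primal beats dual on online packing LPs in the random-order model. *STOC*.

Rhee WT, Talagrand M (1993) On-line bin packing of items of random sizes, II. *SIAM J. Comput.* 22(6).

Szarek SJ (1976) On the best constants in the Khinchin inequality. *Studia Math.* 58.

van der Vaart AW, Wellner JA (1996) *Weak Convergence and Empirical Processes*. Springer.

Xu H, Shen O, Glynn P, Ye Y, Jaillet P (2026) A single-sample polylogarithmic regret bound for nonstationary online linear programming. arXiv:2603.14673.

Yang Z, Kumar R, Kroer C (2026) Online generalized-mean welfare maximization: Achieving near-optimal regret from samples. arXiv:2602.10469.

---

# Electronic Companion

The constructions use rewards and consumptions in $[0,2]$. Halving all rewards, consumptions and capacities restores the normalization. It preserves ratios and $B$, and halves the regret. Throughout, $T$ is sufficiently large.

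## EC.1. Proof of Theorem 1

### EC.1.1. The instance

Fix $\delta\le1/4$ with $1/\delta$ an integer. Set

$$L=\lfloor T^{1/17}\rfloor,\quad M=L^3,\quad K=\lfloor T/M\rfloor,\quad\sigma=\lceil\sqrt K\ln T\rceil,\quad\eta=T^{-3}.$$

Note that $\sigma M^2=o(K)$. For each *label* $\theta\in\{1,\dots,M\}$, let $w_\theta=\lfloor\delta K/2\rfloor+3\sigma\theta$.

There are two *main* resources of capacity $L$, and three kinds of items.

- A *joint* item has probability $2L/(\delta T)$. It pays 1 and uses one unit of each main resource.
- A *single* of class $i\in\{1,2\}$ has probability $L/T$ for each $i$. It pays $1-\delta$ and uses one unit of main resource $i$. It has a uniform label $\theta$ and *weight* $w_\theta$.
- Every other item is a *filler*. It uses no main resource and has a uniform label and weight 1. It pays $\eta$ (*low grade*, conditional probability $\delta/8$) or $\eta+\eta^2$ (*high grade*).

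Each label $\theta$ also has a *guard* resource of capacity $L+\eta(K+\sigma)$. An item uses as much of this guard as of main resource 1, plus $\eta$ times its weight if its label is $\theta$.

The guard constraint is thus vacuous unless main resource 1 is full. In that case, it limits the total accepted weight of label $\theta$ to $K+\sigma$. We have $B\ge L/2$.

By the choice of $\eta$, a plan first maximizes the reward from joint items and singles. It then maximizes the number of fillers, and finally the number of high-grade fillers.

### EC.1.2. The good event

Let $T'=\lfloor(1-\delta)T\rfloor$. Call period $t$ *active* if $\xi_t$ or $\zeta_t$ is a single. Let $G$ be the event that the following three conditions hold.

1. The singles among the arrivals and the path have distinct labels. Active periods exceed $K$ and are more than $K$ apart. In no period are both $\xi_t$ and $\zeta_t$ singles.
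2. For all $\theta$ and $t$, the list $\xi_1,\dots,\xi_t,\zeta_{t+1},\dots,\zeta_T$ has between $K-\sigma$ and $K+\sigma$ fillers of label $\theta$, of which at most $\delta K/4$ have low grade. At most $(1-\delta)K+\sigma$ fillers of label $\theta$ arrive by period $T'$. In any $K$ consecutive periods, more than $3\sigma M$ low-grade fillers of label $\theta$ arrive.
3. The draws $\zeta_{T'+1},\dots,\zeta_T$ include at least $L$ joint items and at least $\delta L/2$ singles of each class. On every interval of the path, the numbers of singles of the two classes differ by at most $L^{2/3}$.

Condition 1 fails with probability $O(1/L)$, by a union bound. Conditions 2 and 3 fail with probability $o(1)$, by Bernstein's inequality and a union bound. The last part of condition 2 uses $\sigma M=o(K/M)$.

### EC.1.3. The plans on the good event

In period $t$, let $b_i$ be the remaining capacity of main resource $i$, and $h_i$ the number of class-$i$ singles in the look-ahead. Set $y_i=h_i-b_i$. Define $\bar y_i$ in the same way, but without counting the current item.

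**Lemma EC.1.** *On $G$, a class-$i$ single that arrives in a period $t\le T'$ is rejected whenever $\bar y_i\ge\bar y_{3-i}$.*

*Proof.* We argue by induction on $t$. Steps 1–3 assume that $|y_1-y_2|\le\delta L/2$ in all periods up to the current one. Step 4 shows that this bound persists.

*Step 1: main resources.* The guards do not restrict the choice of joint items and singles. Indeed, if no further filler is accepted, label $\theta$ has weight at most $(1-\delta)K+\sigma+w_\theta\le K+\sigma$.

With $f$ joint items, the best main reward is $f+(1-\delta)\sum_i\min\{h_i,b_i-f\}$. Raising $f$ by one strictly increases this quantity if at most one single is displaced, and strictly decreases it if two are. The unique maximizer is therefore $f=\max\{0,-y_1,-y_2\}$.

This value is feasible. Enough joint items are present by condition 3, and $f\le\min_ib_i$ because $|y_1-y_2|\le\min_ih_i$. Hence every plan fills both main resources and leaves out exactly

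$$\ell_i=y_i+f=\max\{y_i,\;y_i-y_{3-i},\;0\}$$

singles of class $i$. Implementing a joint item requires $f\ge1$. It raises both $y_i$ by one and lowers $f$ by one, so it leaves $\ell_i$ unchanged.

*Step 2: guards.* If no single of label $\theta$ is accepted, in the past or in the plan, then all fillers of that label fit and the plan accepts them.

Let $D_\theta$ count the fillers of label $\theta$ rejected so far. Accepting a look-ahead single of label $\theta$ forces a number $u_\theta$ of these fillers out of the plan. By condition 2,

$$w_\theta-D_\theta-2\sigma\le u_\theta\le(w_\theta-D_\theta)^+.$$

In each class, the plan leaves out $\ell_i$ singles with the largest values of $u_\theta$.

Call a single *untouched* if $D_\theta=0$, and *entrenched* if $D_\theta>3\sigma M$. The bounds on $u_\theta$ give three facts.

- An untouched single has a strictly larger $u_\theta$ than every entrenched single, and than every single with a smaller label.
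- An arriving single is untouched. An untouched single stays untouched while the plan leaves it out.
- If the plan accepts a single that is not entrenched, then $u_\theta\ge\delta K/4$. The plan then leaves out all low-grade fillers of that label.

*Step 3: arriving singles.* Delete the periods in which a single arrives, and also cut the horizon just before each period $t$ in which $\zeta_t$ is a single. This divides the other periods into *stretches*. Within a stretch, the look-ahead singles and the numbers $\ell_i$ are constant. A stretch that is followed by an active period has at least $K$ periods.

Suppose that every look-ahead single is untouched or entrenched at the start of such a stretch. This holds for the first one. In class $i$, take the $\ell_i$ untouched singles with the largest labels, or all untouched singles if there are fewer. By the first two facts, they are left out throughout the stretch and remain untouched. Any other untouched single of the class is accepted by every plan of the stretch. By the third fact and condition 2, it becomes entrenched.

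At the end of the stretch, every look-ahead single is again untouched or entrenched, and class $i$ has at most $\ell_i$ untouched ones. No filler is decided in a deleted period, so the hypothesis carries over to the next stretch.

Now let a class-$i$ single arrive with $\bar y_i\ge\bar y_{3-i}$. By the formula in Step 1, it raises $\ell_i$ by exactly one. It also raises the number of untouched singles by one. All untouched singles of the class are thus left out, and the arrival is rejected.

*Step 4: the imbalance.* Initially $|\bar y_1-\bar y_2|\le L^{2/3}$. Joint items do not change this difference. By Step 3, an accepted single moves it one unit toward zero. The only other changes come from singles leaving the path, and these sum to at most $L^{2/3}$ in absolute value over any interval.

Consider the time since the difference was last zero, or since period 1 if it never was. Over that time, accepted singles have only reduced its absolute value. Thus $|\bar y_1-\bar y_2|\le2L^{2/3}$, and $|y_1-y_2|\le2L^{2/3}+1\le\delta L/2$ in the next period. ∎

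### EC.1.4. The ratio

Let $i_t$ be the class with the smaller $\bar y_i$ in period $t$, with ties going to class 1. It is determined before $\xi_t$ is revealed. So the expected number of periods in which a single of class $i_t$ arrives is $L$.

On $G$, Lemma EC.1 shows that every single accepted by period $T'$ is of this kind. At most $2\delta L+1$ singles arrive later, in expectation.

A solution with $s$ singles has at most $L-s/2$ joint items, so it earns at most $L+s/2+o(1)$. It never earns more than $2L+1$, and $\mathbb P(G)\to1$. Hence

$$\mathbb E[\mathrm{ALG}]\le(3/2+\delta+o(1))L.$$

Accepting up to $L-1$ singles of each class is feasible, so $\mathbb E[\mathrm{OPT}]\ge(2-2\delta-o(1))L$. A small enough $\delta$ completes the proof. ∎

## EC.2. A Tagging Lemma

A *tagging scheme* consists of a finite set of labels, a target $c\in\mathbb Z^D$, and a finite set of *moves* for each label. A move has a displacement $u\in\mathbb Z^D$, an integer cost pair $(\kappa_1,\kappa_2)$, and an integer rank. Let $U\ge1$ be an integer that bounds all these numbers in absolute value.

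Give every item an independent uniform label, and set $c_1=c$. The *tagging problem* of period $t$ chooses a probability distribution over moves for each look-ahead item. The expected displacements must sum to $c_t$. The expected total cost pair is minimized lexicographically.

The period is *regular* if the solution is unique, gives a single move to each item, and these moves have distinct ranks. In that case, $c_{t+1}$ is $c_t$ minus the displacement of the current item. This process depends only on the labels.

**Lemma EC.2.** *Fix a tagging scheme, $p,v\in(0,1)$, an integer $1\le\beta\le T$, and $\delta\le1/4$ with $1/\delta$ an integer. There are two instances, one with $D+1$ resources and one with a single resource, with the following properties.*

*(i) Independently of its label, an item is high with probability $p$ and low otherwise. An option is a move together with a bit $x$, and the item is served if $x=1$. The reward is $2\delta+x$ for a high item and $2\delta+vx$ for a low one, up to an error of at most $\min\{\delta,T^{-2}\}$. Moreover, $B\ge\beta/2$ and nonzero consumptions are at least $\delta/2$.*

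*(ii) Suppose that periods $1,\dots,t$ are regular, and let $\beta_t$ be $\beta$ minus the number of items served before period $t$. The period-$t$ plan is unique. It gives every item its move in the tagging problem and serves exactly $\beta_t$ items. It takes high items first, in increasing order of rank, and then low items, in decreasing order of rank. In the first instance, this plan is also the unique optimum of the relaxation.*

*(iii) If all periods are regular, exactly $\beta$ items are served. Serving any other $\beta$ arrivals with the same moves is feasible offline.*

*(iv) For fixed $D,\delta,v$, the rewards, consumptions and capacities have $O(\log(TU))$ bits.*

*Proof.* We use the standard aggregation of integer equations. Let $\phi(u)=\sum_{i=1}^D(2TU+1)^{i-1}u_i$. If $z\in\mathbb Z^D$ satisfies $\|z\|_\infty\le2TU$ and $\phi(z)=0$, then $z=0$.

In the first instance, the main resource has capacity $\beta$ and consumption $x$. Auxiliary resource $i$ has capacity $T/2+c_i/(4U)$ and consumption $1/2+u_i/(4U)$.

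In the second instance, the capacity is $\beta+\delta T+\eta\phi(c)$ and the consumption is $x+\delta+\eta\phi(u)$. Here $\eta>0$ is small enough that $\eta|\phi(z)|\le\delta/2$ whenever $\|z\|_\infty\le2TU$.

In both instances, add to the reward in (i) the term

$$\gamma\phi(u)-\gamma^2\kappa_1-\gamma^3\kappa_2\pm\gamma^4x\cdot\mathrm{rank},$$

with the plus sign for low items and the minus sign for high ones. Only finitely many look-ahead problems can arise, each with finitely many integer solutions and vertices. For small $\gamma>0$, part (i) holds and the objective is maximized lexicographically in the powers of $\gamma$.

For (iv), note that a vertex of the relaxation splits at most $D+1$ items. Its fractional coordinates solve a system of at most $2(D+1)$ equations, with integer data of size $O(TU)$ after scaling. By Cramer's rule, distinct values at each level of the objective differ by at least $(TU)^{-O(D)}$. Hence $\gamma$, like $\eta$, can be taken to be $(TU)^{-O(D)}$.

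We prove (ii) by induction, together with the inequality $\beta_t\le T-t+1$. The proposed plan is feasible. At the leading level, it collects every base reward $2\delta$ and the best value of serving $\beta_t$ items.

In the first instance, no fractional solution does better at this level, and equality requires that nothing be rejected. The auxiliary constraints then read $\sum u\le c_t$ coordinatewise. The coefficients of $\phi$ are positive, so the next level forces $\sum u=c_t$.

In the second instance, an integer solution that rejects $j$ items serves at most $\beta_t+\delta j$. This holds because the unperturbed consumptions are multiples of $\delta$ and the total perturbation is at most $\delta/2$. Such a solution loses $2\delta j$ and gains at most $\delta j$. So an optimal solution rejects nothing and serves exactly $\beta_t$ items. The constraint then reads $\phi(\sum u)\le\phi(c_t)$. The next level forces equality, and hence $\sum u=c_t$.

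In both cases, the two cost levels select the solution of the tagging problem. The last level selects the stated order. The plan serves $\beta_{t+1}$ of its $T-t$ draws, so $\beta_{t+1}\le T-t$.

Finally, if all periods are regular, then $\beta_{T+1}=0$ and the implemented displacements sum to $c$. This gives (iii). ∎

## EC.3. Proof of Theorem 2

### EC.3.1. The scheme

Let $S$ be a set of $T^3$ positive integers such that distinct unordered pairs of distinct elements have distinct sums. The usual greedy construction of a Sidon set gives $\max S=T^{O(1)}$. Write $P(a)=(a,a^2)$.

Fix $J\ge2$. A label is a vector in $S^J$, and $D=3J$. A move consists of one *block move* for each of the $J$ coordinates. Displacements are concatenated and costs are added. Each block has target $(1,0,0)$. An item whose label is $a$ in the block has two kinds of block moves.

- *Shift* to any $a'\in S$. The displacement is $(0,P(a'))$ and the cost pair is $\big(|a'-a|,\ |a'-a|(a+a')^2\big)$. If $a'=a$, the item *stays*.
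- *Absorb* any $z\in\mathbb Z^2$ with $\|z\|_\infty\le T(\max S)^2$. The displacement is $(1,z)$ and the cost pair is $(a,\|z\|_2^2)$.

The rank of a move is the first coordinate of the label, plus $\max S$ if some block move is a shift other than staying. The tagging problem separates over blocks. We have $U=T^{O(1)}$, and there are $T^{O(J)}$ labels and moves.

Within one block, let $a_t$ and $\tilde a_t$ be the labels of $\xi_t$ and $\zeta_t$. Let $E$ be the event that all these labels are distinct within each block. It fails with probability $O(J/T)$. For block $j$, let $\tau_j$ be the first $t$ with $a_t<\min_{s>t}\tilde a_s$, so that $\tau_j\le T$. Set $\tau=\min_j\tau_j$.

**Lemma EC.3.** *On $E$, all periods of frozen OSO are regular. In every period $t>\tau$, the current item has the highest rank.*

*Proof.* Fix block $j$ and suppose first that $t\le\tau_j$. By induction, all earlier arrivals stayed in this block, so the first coordinate of the remaining target is 1. The total probability of absorbing is therefore 1.

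The first cost is at least the smallest label in the look-ahead. Equality holds only if the item with that label absorbs surely and all others stay. The mean of $z$ is then determined: it is minus the sum of at most $T-1$ points $P(a)$, and is an allowed value. By strict convexity, the second cost forces $z$ to equal its mean. The absorbing item is the current one exactly when $t=\tau_j$.

Now suppose that $t>\tau_j$. We show by induction that the remaining target is $\big(0,\sum_{s\ge t}P(\tilde a_s)\big)$. This holds for $t=\tau_j+1$, because all draws stayed in period $\tau_j$.

No item can absorb. Let $\mu(a,a')$ be the probability that the item labeled $a$ shifts to $a'\ne a$. With $\Delta=\tilde a_t-a_t\ne0$, the constraint becomes

$$\sum_{a,a'}\mu(a,a')\,(a'-a)\,(1,\ a+a')=\Delta\,(1,\ a_t+\tilde a_t).$$

The first cost is at least $|\Delta|$, with equality exactly when all shifts have the sign of $\Delta$. In that case, the weights $\mu(a,a')|a'-a|/|\Delta|$ define a distribution of $a+a'$ with mean $a_t+\tilde a_t$. The second cost is $|\Delta|$ times its second moment. It is smallest exactly when $a+a'=a_t+\tilde a_t$ for every shift used.

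The choice of $S$ and the sign condition then force $(a,a')=(a_t,\tilde a_t)$. So the unique solution shifts the current item to $\tilde a_t$, and all draws stay. This gives the claimed target in period $t+1$.

In every period and block, the solution is thus unique and deterministic. No draw ever shifts to a different label, while the current item does so whenever $t>\tau$. The claims about ranks follow. ∎

### EC.3.2. The ratio

Given $E$, the blocks are independent. If the smallest of $a_1,\dots,a_t,\tilde a_2,\dots,\tilde a_T$ belongs to an arrival, then $\tau_j\le t$. For $0\le t\le T$, this has probability at least $t/(t+T)$. Therefore

$$\mathbb E[\tau\mid E]\le\sum_{t\ge0}(1+t/T)^{-J}\le1+\frac T{J-1}.$$

Apply Lemma EC.2 with $1/p\ge2$ an integer, $v=p$, $\delta=p^2$ and $\beta=\lfloor pT\rfloor$. Condition on labels in $E$.

For $t>\tau$, the current item comes last among the high items if it is high, and first among the low items if it is low. In either case, it is served exactly when $\beta_t$ exceeds the number of high draws among $\zeta_{t+1},\dots,\zeta_T$. This event is independent of the item's class.

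So in expectation, at most $p\beta$ high items are served after period $\tau$, and at most $p\tau$ up to period $\tau$. Adding the base rewards, the low items and the event $E^c$, we get

$$\mathbb E[\mathrm{ALG}]\le3\delta T+v\beta+p\beta+\frac{pT}{J-1}+O(J)\le pT\Big(5p+\frac1{J-1}+o(1)\Big).$$

By Lemma EC.2(iii), on $E$ the offline optimum can serve $\min\{\beta,H\}$ high items, where $H$ is the number of high arrivals. Thus $\mathbb E[\mathrm{OPT}]\ge(1-o(1))pT$.

Take $p\le\varepsilon/20$ and $J=1+\lceil2/\varepsilon\rceil$. The two instances of Lemma EC.2 give the two statements of the theorem. ∎

## EC.4. Proof of Theorem 3

### EC.4.1. The scheme

Use the labels $1,\dots,M$ with $M=T^6$, and let $e_\theta$ be the unit vectors of $\mathbb R^M$. Define

$$\mathcal Z=\Big\{z\in\tfrac1{T!}\mathbb Z^M:\|z\|_\infty\le1\Big\},\qquad\psi(z)=T!\sum_{\theta=1}^M(3\,T!)^{\theta-1}z_\theta.$$

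The linear map $\psi$ is integer-valued and injective on $\mathcal Z$.

Let $D=1$ and $c=0$. Label $\theta$ has one move for each $z\in\mathcal Z$. Its displacement is $\psi(e_\theta+z)$ and its cost pair is $(\psi(z)^2,0)$. Its rank is $\theta+M$ if $z_\theta$ is a smallest coordinate of $z$, and $\theta$ otherwise.

Let $E$ be the event that the $N+T\le T^2$ items used have distinct labels. It fails with probability at most $T^{-2}$.

**Lemma EC.4.** *On $E$, for every schedule, all periods are regular. In each period the new items outrank all others, and they are ordered among themselves by label.*

*Proof.* Write $n_t=T-t+1$. Let $\pi^t$ be the sum of the vectors $e_\theta$ over the labels in the period-$t$ look-ahead, and let $\theta_t$ be the label of $\xi_t$. Define

$$g^1=0,\qquad z^t=\frac{g^t-\pi^t}{n_t},\qquad g^{t+1}=g^t-e_{\theta_t}-z^t.$$

The denominators of $z^t$ divide $n_1\cdots n_t$, and hence $T!$.

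At the label of a draw, $g^{t+1}=(1-1/n_t)g^t+\pi^t/n_t$. For $t\le T$, this coordinate of $g^t$ therefore lies in $[0,1]$. It is positive exactly when the draw was used before period $t$. At the label of an arrival $\xi_s$, the coordinate of $g^t$ is zero for $t\le s$ and equals $-n_t/n_s$ for $t>s$.

Consequently, the coordinates of $z^t$ are:

- $-1/n_t$ at a new item;
- in $(-1/n_t,1/n_t]$ at a draw used earlier;
- $-1/n_s>-1/n_t$ at an earlier arrival $\xi_s$;
- zero elsewhere.

So $z^t\in\mathcal Z$, and its smallest coordinates are exactly those of the new items.

Assume inductively that $c_t=\psi(g^t)$. The tagging constraint says that $\psi(z)$ has mean $\psi(z^t)$, averaged over the look-ahead items and their distributions. By strict convexity and injectivity, the unique optimum gives the move $z^t$ to every item. Thus $c_{t+1}=\psi(g^{t+1})$, and the ranks are as claimed. ∎

Given $E$ and all items used before period $t$, the new items of period $t$ are exchangeable. Both parts of the proof use this fact.

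### EC.4.2. Part (a)

Apply Lemma EC.2 with $p=v=1/2$, $\delta=1/4$ and $\beta=\lfloor T/2\rfloor$. After halving, nonzero consumptions are at least $1/16$. Condition on $E$. Call an item *misassigned* if it is high and not served, or low and served.

In period $t$, let $X\sim\mathrm{Bin}(k_t,1/2)$ count the new high items. Let $z$ be $\beta_t$ minus the number of high look-ahead items that are not new. Then $z$ is independent of $X$.

If $X\ge z$, the plan misassigns $\min\{X-z,X\}$ new items. Otherwise it misassigns $\min\{z-X,k_t-X\}$ of them. In both cases the number is $|X-z'|$, where $z'$ is the projection of $z$ on $[0,k_t]$.

Since $k_t/2$ is a median of $X$, the expected number is at least $\mathbb E|X-k_t/2|$. The sharp Khinchin inequality (Szarek 1976) states that a sum of $k$ independent signs has expected absolute value at least $\sqrt{k/2}$. Hence $\mathbb E|X-k_t/2|\ge\sqrt{k_t/8}$. By exchangeability, $\xi_t$ is misassigned with probability at least $1/\sqrt{8k_t}$.

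Let $Y_{\rm h}$ and $Y_{\rm l}$ count the misassigned high and low arrivals, and set $\Sigma=\sum_tk_t^{-1/2}$. Then

$$\mathbb E[Y_{\rm h}+Y_{\rm l}]\ge\Sigma/\sqrt8.$$

Exactly $\beta$ items are served, so $Y_{\rm h}-Y_{\rm l}=H-\beta$ with $H\sim\mathrm{Bin}(T,1/2)$. Since $k_t\le n_t$, we have $\Sigma\ge2\sqrt{T+1}-2$. Therefore

$$\mathbb E|Y_{\rm h}-Y_{\rm l}|\le\tfrac12\sqrt{T+1}\le\Sigma/4+1/2.$$

Combining the two bounds gives $\mathbb E\min\{Y_{\rm h},Y_{\rm l}\}\ge\Sigma/20-1/4$.

By Lemma EC.2(iii), the offline optimum can exchange $\min\{Y_{\rm h},Y_{\rm l}\}$ pairs, gaining $1/2$ from each. The reward errors and the event $E^c$ contribute $O(1/T)$. The regret before halving is thus at least $\Sigma/40-O(1)$.

By Jensen's inequality, $\Sigma\ge T^{3/2}/\sqrt{N+T}$. Since $N\ge T-1$ and $\Sigma\to\infty$, part (a) follows.

### EC.4.3. Part (b)

Apply Lemma EC.2 with the given $\beta$, $p=T^{-3}$ and $v=\delta=T^{-4}$.

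First consider the run in which all items are low, conditioned on $E$. The plan serves the $\beta_t$ items of highest rank. So it serves $\xi_t$ with conditional probability $\min\{1,\beta_t/k_t\}\ge\beta_t/(k_t+\beta)$.

Set $W=N+2\beta T\ge\sum_s(k_s+\beta)$. By the Cauchy–Schwarz inequality,

$$\mathbb P(\beta_t\ge1)\le\mathbb E[\beta_t]\le\beta\exp\Big(-\sum_{s<t}\frac1{k_s+\beta}\Big)\le\beta e^{-(t-1)^2/W}.$$

It follows that

$$\sum_t\mathbb P(\beta_t\ge1)\le1+\int_0^\infty\min\{1,\beta e^{-x^2/W}\}\,dx\le1+(1+\sqrt{\ln\beta})\sqrt W.$$

Return to the actual instance and fix $t$. With probability $1-O(1/T)$, the event $E$ holds and every item used other than $\xi_t$ is low. This event is independent of the class of $\xi_t$. On it, $\beta_t$ is the same as in the all-low run, and $\xi_t$ can be served only if $\beta_t\ge1$.

The expected number of served high items is therefore at most $p\big[(1+\sqrt{\ln\beta})\sqrt W+O(1)\big]$. All other rewards total $O(T^{-3})=O(p)$. The offline optimum can serve a high item whenever one arrives, so $\mathbb E[\mathrm{OPT}]\ge(1-T^{-2})pT$. Dividing proves part (b).

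Since $D=1$, the first instance of Lemma EC.2 has two resources. This gives both statements for the linear variant. ∎

## EC.5. Proof of Theorem 4

### EC.5.1. Preliminaries

For $\lambda\in\Lambda=[0,1/a]^d$ and an item $\xi$, let $g_\lambda(\xi)$ be the maximum of $r-\lambda\cdot A$ over its options and rejection. Let $\bar g(\lambda)=\mathbb E[g_\lambda(\xi)]$. Both are convex and $\sqrt d$-Lipschitz in $\lambda$, with values in $[0,1]$.

By duality, the relaxed optimum for a list $Q$ of items and capacities $b'\ge0$ is

$$\mathrm{LP}(b',Q)=\min_{\lambda\in\Lambda}\Big\{\lambda\cdot b'+\sum_{\xi\in Q}g_\lambda(\xi)\Big\}.$$

The restriction to $\Lambda$ loses nothing, because a price of $1/a$ already makes every option that uses the resource unprofitable. A vertex splits at most $d$ items, so the integer optimum is at least $\mathrm{LP}(b',Q)-d$.

Below, $C$ denotes constants that depend only on $d$ and $a$. The maximal inequality for bounded classes that are Lipschitz in a parameter (van der Vaart and Wellner 1996, Theorems 2.7.11 and 2.14.2) gives, for $j$ independent draws,

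$$\mathbb E\sup_{\lambda\in\Lambda}\Big|\sum_{i=1}^j\big(g_\lambda(\zeta_i)-\bar g(\lambda)\big)\Big|\le C\sqrt j.\tag{EC.1}$$

Write $\zeta_1,\dots,\zeta_T$ for the frozen path; its first block is used only in the analysis. Let $R_t$ be the reward collected before period $t$, and $b_t$ the remaining capacity vector. Define

$$V_s=R_{s+1}+\mathrm{LP}\big(b_{s+1},(\zeta_{s+1},\dots,\zeta_T)\big).$$

Then $\mathbb E[V_0]\ge\mathbb E[\mathrm{OPT}]$ and $V_T=\mathrm{ALG}$.

### EC.5.2. The loss in one block

**Lemma EC.5.** *For every block $\{s+1,\dots,e\}$, we have $\mathbb E[V_e]\ge\mathbb E[V_s]-C\sqrt{e-s}$.*

*Proof.* We use a potential in the style of follow-the-regularized-leader. Let $G(\lambda)=\sum_{i>e}g_\lambda(\zeta_i)$. For $s<t\le e+1$ and $j=e-t+1$, set

$$\Phi_t(\lambda)=R_t+\lambda\cdot b_t+j\,\bar g(\lambda)+G(\lambda),\qquad\Psi_t=\min_{\lambda\in\Lambda}\big\{\Phi_t(\lambda)+\sqrt j\,\|\lambda\|_2^2\big\}.$$

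Then $\Psi_{e+1}=V_e$. By (EC.1), $\mathbb E[\Psi_{s+1}]\ge\mathbb E[V_s]-C\sqrt{e-s}$.

Fix $t\le e$. Condition on the frozen path and on everything before period $t$. This fixes the minimizer $\lambda_t$ in $\Psi_t$, which satisfies

$$\Phi_t(\lambda_t)\le\min_\Lambda\Phi_t+\sqrt j\,d/a^2.\tag{EC.2}$$

Let $(r_t,A_t)$ be the implemented option. The increment

$$\Gamma(\lambda)=\Phi_{t+1}(\lambda)-\Phi_t(\lambda)=r_t-\lambda\cdot A_t-\bar g(\lambda)$$

is $2\sqrt d$-Lipschitz. By strong convexity, the function minimized in $\Psi_t$ is at least $\Psi_t+\sqrt j\,\|\lambda-\lambda_t\|_2^2$ on $\Lambda$. Also $\sqrt j-\sqrt{j-1}\le1/\sqrt j$. Therefore

$$\Psi_{t+1}\ge\Psi_t+\Gamma(\lambda_t)-\frac{d+d/a^2}{\sqrt j}.\tag{EC.3}$$

It remains to bound $\mathbb E[\Gamma(\lambda_t)]$. Let $Z$ be the value of the plan. The sum of $r-\lambda_t\cdot A$ over the whole plan is at least $Z-\lambda_t\cdot b_t$. The frozen draws contribute at most $G(\lambda_t)$ to this sum.

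The other $j$ items are i.i.d. and the solver is symmetric, so their contributions have equal expectations. Hence

$$j\,\mathbb E[r_t-\lambda_t\cdot A_t]\ge\mathbb E[Z]-\lambda_t\cdot b_t-G(\lambda_t).$$

By (EC.1) and the integrality bound, $\mathbb E[Z]\ge\min_\Lambda\Phi_t-R_t-C\sqrt j-d$. Combining these inequalities with (EC.2) yields

$$j\,\mathbb E[\Gamma(\lambda_t)]\ge\min_\Lambda\Phi_t-\Phi_t(\lambda_t)-C\sqrt j-d\ge-C\sqrt j.$$

With (EC.3), this gives $\mathbb E[\Psi_{t+1}-\Psi_t]\ge-C/\sqrt j$. Summing over $j=1,\dots,e-s$ proves the lemma. ∎

There are at most $2T/q$ blocks, each of length at most $q$. Summing Lemma EC.5 over them gives $\mathbb E[\mathrm{OPT}-\mathrm{ALG}]\le C\,T/\sqrt q$. This completes the proof of Theorem 4. ∎
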